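\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Gain}{\operatorname{Gain}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eref}{\epsilon_{\mathrm{ref}}}
\renewcommand{\hat}{\widehat}

\title{Calibration without Ground Truth at the Optimal Sample Size}
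\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong, Song, Wang and Wu showed that a calibrated reference lets one reduce the
loss of a primary predictor by a guaranteed amount $\delta$ without labels,
provided that the joint law of the two predictors is known exactly. We remove
this hypothesis and determine the cost of removing it. Suppose the reference
takes $n_0$ values and the primary predictor takes $n_1$ values. For any fixed
number of classes and any smooth, strongly proper loss, the number of unlabeled
examples necessary and sufficient to secure $\delta-\varepsilon$ is
\[
\Theta\!\left(\frac{n_1}{\varepsilon}
+\frac{n_0}{\varepsilon^2\log(2+n_0/n_1)}\right).
\]
This can be sublinear in $n_0$, whereas projecting with the empirical law
requires $\Omega(n_0/\varepsilon^2)$ examples. With $n_1/\varepsilon^2$ as its
first term, the upper bound holds for every bounded loss, differentiable or not.
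\end{abstract}

\section{Introduction}

An accurate model can report unreliable probabilities, and the usual remedies
need labeled data. \citet{kong} showed that a second model can stand in for the
labels. Given an accurate \textbf{primary} predictor and a calibrated
\textbf{reference}, they project the primary predictor onto the set of posteriors
that the reference allows. The projection lowers a chosen proper loss by at least
an explicit amount $\delta$, whatever the unobserved outcomes are. The amount is
positive exactly when the two predictors cannot both be calibrated.

That theorem takes the joint law of the two reports as its input. A user has only
a sample, and the experiments of \citet{kong} substitute the empirical law of
discretized reports. The theorem does not cover this substitution, which can turn
an improvement into a loss.

\begin{example}[A Contradiction Created by Sampling]
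Let the reference be uniform on $n_0$ distinct values close to $1/2$. Draw a
binary outcome with the probability that it reports, and let the primary
predictor report the outcome itself. Both predictors are calibrated, so
$\delta=0$. In a sample of size $N\ll\sqrt{n_0}$, typically no reference value
repeats. The empirical calibration constraints then give every sampled outcome a
probability close to $1/2$. The projection sends both primary reports to about
$1/2$, and the squared error rises from $0$ to about $1/4$.
\end{example}

How much unlabeled data does the guarantee require, and is projection the best
use of that data? We answer both questions up to constant factors. The answer has
two terms. The first is what recalibration would cost even with labels. The
second is the price of using a reference in their place. When the reference has
many more values than the primary predictor, the empirical projection overpays
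that price by a logarithmic factor.

Our main algorithm has two steps. It estimates the worst-case gain of all
transformations at once, by a signed combination of assignment problems, and then
selects the best estimate. When the reference has few values, a penalized
projection is enough.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Improvement from Samples.} We obtain the guarantee of \citet{kong},
up to an explicit error, from $N$ unlabeled examples. The loss need only be
bounded (Theorem~\ref{thm:main}(i)).

\item \textbf{The Optimal Rate.} For smooth, strongly proper losses, such as the
Brier score, we prove upper and lower bounds that match in $N$, $n_0$ and $n_1$
simultaneously, including the logarithm (Theorem~\ref{thm:main}(ii)).

\item \textbf{Separation from the Empirical Projection.} The empirical projection
falls short of this rate, already for three primary reports
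(Theorem~\ref{thm:main}(iii)). At $N=n_0$ its worst-case error stays bounded away
from zero, while ours tends to zero.
\end{itemize}

\subsection{Related Work}

\paragraph{Label-Free Improvement.}
The model and the benchmark $\delta$ are those of \citet{kong}. Their condition
is the failure of feasibility for joint posterior beliefs \citep{arieli}, and
domination by a Bregman projection goes back to work on incoherent forecasts
\citep{predd}. Two later papers use samples of unlabeled forecasts. \citet{guo}
aggregate calibrated forecasts of a binary state. With finitely many actions,
they show that a penalized plug-in rule has sublinear regret against a max-min
benchmark. Our penalized projection shares the idea of softening the empirical
constraints. \citet{kato} gives finite-sample certificates of miscalibration by
learning bets against the forecasts. To our knowledge, the minimax rate for
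attaining $\delta$ was not known. Minimax rates for recalibration with labels are
studied by \citet{liyang}.

\paragraph{Estimation on Large Alphabets.}
Logarithmic savings over plug-in estimators are known for scalar functionals such
as entropy and $L_1$ distance \citep{valiant,wuyang,jhw}. We follow the general
plan of the last two papers: Poissonize, estimate a smooth approximation without
bias, and prove optimality with two nearly indistinguishable priors. Such savings
need not carry over from estimating an optimal risk to attaining it \citep{jhfw}.
Here they do. Showing this requires an estimate that is uniform over a
high-dimensional family of transport costs.

\paragraph{Random Assignment.}
\citet{xu} proves an averaging identity between expected matching costs and
transport costs with Dirichlet target masses. Our Lemma~\ref{lem:exchange}(a) is a
Poisson--Gamma counterpart with capacities, and we do not claim the underlying
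principle as new. We prove the form we need using the strongly feasible trees of
\citet{cunningham} and a comparison of volumes with lattice points in the spirit
of \citet{postnikov}. Our use of the identity is to turn bias correction into a
deconvolution whose dimension is the number of classes.

\section{Problem Formulation}

\paragraph{Setup.}
The outcome $Y$ lies in a set $\cY$ of size $k\ge2$. Write $\Delta$ for the
simplex on $\cY$ and $e_y$ for its vertices. The reference $Q_0$ and the primary
predictor $Q_1$ take at most $n_0$ and $n_1$ values in $\Delta$. We denote their
values by $r$ and $x$, their joint law by $\cD$, and the support of $Q_1$ by
$\cX$. An \emph{extension} is a law $P$ of $(Q_0,Q_1,Y)$ with report marginal
$\cD$. Its reference calibration error is
\[
\eref(P)=\E_P\big\|\E_P[e_Y\mid Q_0]-Q_0\big\|_1 ,
\]
and it is \emph{admissible} if $\eref(P)=0$.

Losses take values in $[0,1]$, and $\ell(q)$ is the vector $(\ell(q,y))_y$. For a
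transformation $h$ of the primary report, put
\[
\Gain_P(h)=\E_P[\ell(Q_1,Y)-\ell(h(Q_1),Y)],\qquad
V(h)=\min_{P\text{ admissible}}\Gain_P(h),\qquad
\delta=\sup_{h\in\cH}V(h).
\]
Unless another class is specified, $\cH$ contains all maps $\Delta\to\Delta$.

\begin{definition}[Regular Loss]
Let $D_\ell(p,q)=\langle\ell(q)-\ell(p),p\rangle$. The loss is \emph{regular} if
there are $c_1,c_2>0$ such that
$c_1\|p-q\|_2^2\le D_\ell(p,q)\le c_2\|p-q\|_2^2$ for all $p,q\in\Delta$.
\end{definition}

This is what we mean by smooth and strongly proper. The Brier score
$\frac12\|q-e_y\|_2^2$ has $c_1=c_2=\frac12$.

\paragraph{Problem Statement.}
A \emph{learner} knows $\ell,n_0,n_1$ and receives $N$ independent pairs
$(r_i,x_i)\sim\cD$. It sees no outcomes, may use randomness, and returns
$\hat h\in\cH$. Its \emph{shortfall} is $\delta-\E V(\hat h)$. The worst extension
is thus chosen after $\hat h$ has been learned. We seek the minimax shortfall
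\[
\mathfrak R_N(n_0,n_1)=\inf_{\text{learners}}\ \sup_{\cD}\
\big(\delta-\E V(\hat h)\big).
\]

\section{Solution and Theoretical Guarantees}

\subsection{The Benchmark: Worst-Case Gain as a Transport Problem}

The \emph{reference-compatible set} consists of the maps
$x\mapsto\E_P[e_Y\mid Q_1=x]$ with $P$ admissible. The predictors are
\emph{mutually calibrated} if this set contains the identity.

\begin{theorem}[\citealp{kong}]\label{thm:kong}
Let $\ell$ be strictly proper, with a generator $q\mapsto-\langle\ell(q),q\rangle$
that is differentiable with finite gradients. Let $h^*$ minimize
$\Phi(h)=\E D_\ell(h(Q_1),Q_1)$ over the reference-compatible set. Then
$V(h^*)=\Phi(h^*)$, and this number is zero exactly when the predictors are
mutually calibrated.
\end{theorem}

Regular losses satisfy these hypotheses. Under an admissible extension with
posterior $h^*$, any $h$ has gain $\Phi(h^*)-\E D_\ell(h^*(Q_1),h(Q_1))$. Hence
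$\delta=\Phi(h^*)$ and
\begin{equation}\label{eq:shortfall}
\delta-V(h)\ \ge\ \E D_\ell\big(h^*(Q_1),h(Q_1)\big).
\end{equation}
The \emph{empirical projection} is the map $h^*$ computed from the empirical law,
extended by the identity to unseen reports.

Our approach is to estimate the function $V$. For weights
$w\in[0,1]^{\cX\times\cY}$, supplies $a\in\R_+^{\cX}$ and demands
$b\in\R_+^{\cY}$, let
\[
F_w(a;b)=\max\Big\{\sum_{x,y}w_{xy}f_{xy}:\ f\ge0,\
\sum_yf_{xy}\le a_x,\ \sum_xf_{xy}\le b_y\Big\}.
\]
This function lies in $[0,\|a\|_1]$. It is positively homogeneous and is
$1$-Lipschitz in $(a,b)$ for the $\ell_1$ norm.

\begin{observation}\label{obs:transport}
For $n>0$, set $a_r(x)=n\cD(r,x)$, $b_r(y)=n\cD(Q_0=r)\,r(y)$ and
$M(w)=\frac1n\sum_rF_w(a_r;b_r)$. Then
\[
V(h)=1-2M(w^h),\qquad\text{where }
w^h_{xy}=\tfrac12\big(1+\ell(h(x),y)-\ell(x,y)\big).
\]
\end{observation}

Indeed, an admissible extension is a choice, for each $r$, of a coupling of
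$a_r/n$ with $b_r/n$. These have equal mass and $w\ge0$, so a partial coupling can
be completed without lowering its value.

\subsection{Algorithm: Debiased Selection and Penalized Projection}

\subsubsection{Step 1: Estimating the Worst-Case Gain}

Let $n=\lfloor N/2\rfloor$, and let $U_r(x)$ count the pair $(r,x)$ among the first
$n$ examples. For each of the next $n$ examples, draw a synthetic label from its
reference report. Let $Z_r(y)$ count those with reference $r$ and synthetic label
$y$. The means of $U_r$ and $Z_r$ are $a_r$ and $b_r$, but $F_w(U_r;Z_r)$ is biased.
We correct it with a signed kernel on $\N=\{0,1,\dots\}$.

Fix an even, entire function $K$ whose restriction to $\R$ is a Schwartz
probability density, with
\begin{equation}\label{eq:K}
K(0)>0,\qquad |K(z)|\le C(1+|z|)^{-4}e^{|\im z|}\quad(z\in\mathbb C).
\end{equation}
For example, normalize the square of the Fourier transform of a nonnegative, even,
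smooth bump supported in $[-\frac12,\frac12]$. For $W\ge1$, define
\[
S(z)=2\int_0^{Wz}K(v)\,dv,\qquad
\Psi(s^2,t^2)=\tfrac12\big(1+S(t-s)S(t+s)\big).
\]
The last expression is entire and even in each of $s$ and $t$, so $\Psi(c,b)$ is
entire. It is a smoothed version of $\mathbf 1\{c<b\}$. With
$p_j(c)=e^{-c}c^j/j!$, the Taylor series of $e^{c+b}\Psi$ gives a unique expansion
$\Psi(c,b)=\sum_{j,v\in\N}\Lambda(j,v)p_j(c)p_v(b)$. Put
\[
\kappa(0,v)=1-\Lambda(0,v),\qquad \kappa(j+1,v)=\Lambda(j,v)-\Lambda(j+1,v).
\]
Our estimator, with $W^2=\max\{1,\frac1{20k}\log(n_0/n_1)\}$, is
\begin{equation}\label{eq:estimator}
\hat M(w)=\frac1n\sum_r\sum_{m\in\N^{\cY}}F_w(U_r;m)
\prod_{y\in\cY}\kappa\big(m_y,Z_r(y)\big).
\end{equation}
Unseen reports contribute nothing, so the supports need not be known.

\subsubsection{Step 2: Selecting a Transformation}

Set $\hat V(h)=1-2\clip\hat M(w^h)$, where $\clip$ truncates to $[0,1]$.
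\emph{Debiased selection} returns a map that maximizes $\hat V$ over $\cH$ to
within $1/N$.

\subsubsection{References with Few Values: Penalized Projection}

When the loss is regular and $n_0<n_1$, we solve a convex program instead. Give
each example a soft label $\pi_i\in\Delta$. Let $N_x$ be the number of examples
with $x_i=x$, let $h_\pi(x)$ be their average soft label, and let
$d_r=\sum_{i:r_i=r}(\pi_i-r)$. For $N_x=0$, set $h_\pi(x)=x$. The \emph{penalized
projection} is $h_\pi$ for a minimizer of
\begin{equation}\label{eq:penalized}
\sum_xN_xD_\ell\big(h_\pi(x),x\big)+\frac1{2\alpha}\sum_r\|d_r\|_2^2,
\qquad \alpha=2\sqrt{\frac{N+1}{kn_0}}.
\end{equation}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $n_0,n_1\ge3$, and write
\[
\rho=\sqrt{\frac{n_0}{N\log(2+n_0/n_1)}}.
\]
\begin{enumerate}
\item[(i)] For every $\cD$, every loss with values in $[0,1]$ and every nonempty
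class $\cH$, debiased selection satisfies
\[
\E V(\hat h)\ \ge\ \delta-C_k\Big(\sqrt{n_1/N}+\rho\Big),
\]
where $C_k$ depends only on $k$. The same error term bounds
$\E\sup_{\ell,h}|\hat V(h)-V(h)|$.

\item[(ii)] For every regular loss there are $c,C>0$, depending only on $k$ and
the loss, such that
\[
c\min\Big\{1,\frac{n_1}N+\rho\Big\}\ \le\ \mathfrak R_N(n_0,n_1)\ \le\
C\min\Big\{1,\frac{n_1}N+\rho\Big\}.
\]
Debiased selection attains the upper bound when $n_0\ge n_1$, and the penalized
projection attains it otherwise.

\item[(iii)] For every regular loss there are $c,N_0>0$, independent of $n_0$,
such that for each $N\ge N_0$ the empirical projection has shortfall at least
$c\min\{1,\sqrt{n_0/N}\}$ on some law with three primary reports.
\end{enumerate}
\end{theorem}

Solving (ii) for $N$ gives the sample size in the abstract, for all $\varepsilon$
below a constant. If mutual calibration fails, Markov's inequality turns shortfall
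$\varepsilon$ into a strict improvement: with probability at least
$1-2\varepsilon/\delta$, the learned map gains $\delta/2$ or more under every
admissible extension. Letting $n_0\to\infty$ in the lower bound shows that no
uniform rate exists if the reference is unrestricted.

Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the
lower bounds. The logarithm arises as follows. Sampling noise in the $n_1$ supplies
of a transport problem has the same expected effect as Gamma noise in its $k$
demands. The kernel $\kappa$ undoes most of this noise. It divides the bias
$\sqrt{n_0/N}$ by $W$, and multiplies the fluctuation $\sqrt{n_1/N}$ by
$e^{O(kW^2)}$. We can therefore afford $W^2$ of order $\log(2+n_0/n_1)$.

\paragraph{Assumption relaxation.}
For every extension $P$, admissible or not, Lemma~\ref{lem:repair} gives
$\Gain_P(\hat h)\ge V(\hat h)-\eref(P)$. An imperfect reference therefore costs at
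most an additional $\eref$ in our guarantees. The corresponding penalty in
\citet{kong} is a multiple of $\sqrt{\eref}$.

\subsection{Extension to General Elicitable Properties}

The proof of (i) uses the primary report, the loss and the transformation only
through $w^h$. It applies unchanged when $Q_1$ reports a mean, a quantile or an
answer with a confidence, under any bounded loss after rescaling. It also applies
to randomized transformations, with $\ell(h(x),y)$ read as an expected loss, and
to log loss on forecasts bounded away from the boundary. The reference must still
report a distribution over outcomes.

\section{Discussion}

\paragraph{Limitations.}
The rate is sharp for a fixed number of classes. Our constant $C_k$ is exponential
in $k$. The penalized projection has only a factor $\sqrt k$
(Proposition~\ref{prop:penalized}), but its bound does not save the logarithm.
Also, $\hat V$ need not be concave, and we do not claim that debiased selection
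runs in polynomial time.

\paragraph{Future Work.}
It remains to find the optimal dependence on $k$ and an efficient learner that
saves the logarithm. References that report only a property of the outcome
distribution are also open.

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{More Preliminaries: Repair and Random Transport}

\begin{lemma}\label{lem:repair}
For every extension $P$ and every $h$, $\Gain_P(h)\ge V(h)-\eref(P)$.
\end{lemma}

\begin{proof}
We use the repair coupling of \citet{kong}. Given $Q_0=r$, couple $Y$ maximally
with a label $Y'\sim r$. The law of $(Q_0,Q_1,Y')$ is admissible, and
$\Pr(Y\ne Y')=\eref(P)/2$. The integrand defining the gain lies in $[-1,1]$, so the
two gains differ by at most $\eref(P)$.
\end{proof}

For $m\in\N^{\cY}$, let $\Gamma_m$ have independent Gamma coordinates with shapes
$m_y$ and unit scale. Shape $0$ means the constant $0$, and shape $j+1$ has density
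$p_j$. Let $\Poi(a)$ have independent Poisson coordinates with means $a_x$.

\begin{lemma}[Exchanging the noise]\label{lem:exchange}
Let $w,w'\in[0,1]^{\cX\times\cY}$.
\begin{enumerate}
\item[(a)] For all $a\ge0$ and $m\in\N^{\cY}$, we have
$\E F_w(\Poi(a);m)=\E F_w(a;\Gamma_m)$.
\item[(b)] On nonnegative integer vectors $(U,m)$, a unit change in one coordinate
changes $F_w(U;m)-F_{w'}(U;m)$ by at most $2k\|w-w'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete the labels with $m_y=0$, so that $m\ge1$. Suppose for now that $w$ is
generic, meaning that no nontrivial $\{0,\pm1\}$-combination of its entries is zero.

\paragraph{Step 1: describe the optimal bases.}
Add a root $o$ to the complete bipartite graph on $\cX\cup\cY$. Represent the slack
variables by edges $xo$ and $oy$ of weight zero. The constraints say that the flows
at $x$ sum to $a_x$ and those at $y$ sum to $b_y$. Negating the $\cY$-rows gives a
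directed incidence matrix with the root row deleted. Hence the bases are the
spanning trees $T$, and each has determinant $\pm1$.

Let $T_z$ be the set of descendants of a vertex $z\ne o$, including $z$. In the
basic solution, the flow on the edge from $z$ to its parent is
\begin{equation}\label{eq:flow}
\pm\Big(\sum_{x\in T_z}a_x-\sum_{y\in T_z}b_y\Big),
\end{equation}
with sign $+$ for $z\in\cX$ and $-$ for $z\in\cY$. Let $\mathcal C_T$ be the cone of
pairs $(a,b)$ for which all these flows are nonnegative.

The prices of $T$ are defined by $u^T_o=0$ and $u^T_z+u^T_{z'}=w_{zz'}$ on tree
edges. A path visits at most $k$ labels, so each price is a signed sum of at most
$2k$ entries of $w$. We consider only dual feasible trees, those with
$u^T_z+u^T_{z'}\ge w_{zz'}$ on all edges. For such a tree,
\begin{equation}\label{eq:linear}
F_w(a;b)=\sum_xu^T_xa_x+\sum_yu^T_yb_y\qquad\text{on }\mathcal C_T.
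\end{equation}
Every cycle contains an edge $xy$. By genericity, no edge outside $T$ is tight, so
the prices determine the tree.

Call $(a,b)>0$ nondegenerate if none of the sums in \eqref{eq:flow} vanishes for
any spanning tree. Such a point lies in exactly one of our cones. Indeed, an
optimal basis exists, its flows are positive, and complementary slackness then
determines the optimal prices.

\paragraph{Step 2: perturb the integer points.}
For integers $U\ge0$ and $m\ge1$, the point $(U+\eta\mathbf1,m-\eta\mathbf1)$ is
nondegenerate for small $\eta>0$. By \eqref{eq:flow}, it lies in $\mathcal C_T$ if
and only if the flows of $T$ at $(U,m)$ are at least $0$ on parent edges of
$\cX$-vertices and at least $1$ on parent edges of $\cY$-vertices. Let
$\mathcal L_T$ be the set of these integer points. By Step 1, each $(U,m)$ lies in
exactly one $\mathcal L_T$.

Raising $U_x$ by one, or lowering $m_y$ by one, raises each bracket in
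\eqref{eq:flow} by $0$ or $1$. Starting in $\mathcal L_T$, either move stays in
$\mathcal C_T$. Thus, for $(U,m)\in\mathcal L_T$,
\begin{equation}\label{eq:increments}
F_w(U+e_x;m)-F_w(U;m)=u^T_x,\qquad F_w(U;m)-F_w(U;m-e_y)=u^T_y.
\end{equation}
Each left-hand side is continuous in $w$. For generic $w$, and hence for all $w$, it
equals one of finitely many linear forms with coefficient $\ell_1$ norm at most
$2k$. It is therefore $2k$-Lipschitz in $w$ for the supremum norm. This proves (b).

\paragraph{Step 3: compare the probabilities of a tree.}
We claim that, for each $m\ge1$ and almost every $a$,
\begin{equation}\label{eq:tree}
\Pr\big((\Poi(a),m)\in\mathcal L_T\big)=\Pr\big((a,\Gamma_m)\in\mathcal C_T\big).
\end{equation}
Multiply each side by $e^{-\langle\alpha,a\rangle}\prod_y(1-\beta_y)^{m_y-1}$, where
$\alpha_x>0$ and $0<\beta_y<1$. Integrate over $a$ and sum over $m\ge1$. For an edge
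$e$, let $\alpha_e$ and $\beta_e$ be the parameters of its endpoints in $\cX$ and
$\cY$, with value $0$ when there is no such endpoint.

Since $\sum_j(1-\beta)^jp_j(b)=e^{-\beta b}$, the right side becomes
\[
\int_{\mathcal C_T}e^{-\langle\alpha,a\rangle-\langle\beta,b\rangle}\,da\,db
=\prod_{e\in T}\frac1{\alpha_e+\beta_e},
\]
where we used the flows as coordinates. Since
$\int_0^\infty e^{-\alpha a}p_j(a)\,da=(1+\alpha)^{-j-1}$, the left side becomes
\[
\sum_{(U,m)\in\mathcal L_T}\ \prod_x(1+\alpha_x)^{-U_x-1}\prod_y(1-\beta_y)^{m_y-1}.
\]
In flow coordinates, this is $\prod_x(1+\alpha_x)^{-1}\prod_y(1-\beta_y)^{-1}$ times a
product of geometric series with ratios $(1-\beta_e)/(1+\alpha_e)$. The series for the
parent edge of $x$ starts at $0$ and sums to $(1+\alpha_x)/(\alpha_e+\beta_e)$. The
series for the parent edge of $y$ starts at $1$ and sums to
$(1-\beta_y)/(\alpha_e+\beta_e)$. The numerators cancel the prefactor, so the two
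transforms agree. Uniqueness of power series and of Laplace transforms gives
\eqref{eq:tree}.

By \eqref{eq:increments} and \eqref{eq:linear}, for $a>0$,
\begin{align*}
\partial_{a_x}\E F_w(\Poi(a);m)&=\sum_Tu^T_x\Pr\big((\Poi(a),m)\in\mathcal L_T\big),\\
\partial_{a_x}\E F_w(a;\Gamma_m)&=\sum_Tu^T_x\Pr\big((a,\Gamma_m)\in\mathcal C_T\big).
\end{align*}
Both expectations are Lipschitz in $a$ and vanish at $a=0$. Their gradients agree
almost everywhere, so they are equal. Continuity in $w$ removes genericity and
proves (a).
\end{proof}

\subsection{The Debiasing Kernel}

\begin{lemma}\label{lem:kernel}
There is a constant $C\ge1$, depending only on $K$, such that the following hold
for all $W\ge1$, with $B=Ce^{5W^2}$.
\begin{enumerate}
\item[(a)] For every $v\in\N$ and bounded $f:\N\to\R$,
\[
\sum_m|\kappa(m,v)|\le B,\qquad
\Big|\sum_m\big(\kappa(m,v+1)-\kappa(m,v)\big)f(m)\Big|\le B\sup_j|f(j+1)-f(j)|.
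\]
\item[(b)] For $b\ge0$, the signed measure
$\nu_b=\sum_m\E[\kappa(m,\Poi(b))]\operatorname{Law}(\Gamma_m)$ on $\R_+$ satisfies
\[
\nu_b(\R_+)=1,\qquad|\nu_b|(\R_+)\le2,\qquad
\int|c-b|\,|\nu_b|(dc)\le C\Big(\frac{\sqrt b}W+\frac1{W^2}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We pass from complex bounds on $\Psi$ to bounds on its coefficients, as in analytic
depoissonization \citep{jacquet}.

\paragraph{Step 1: bound $\Psi$ in the complex domain.}
Let $G=e^{2W(|\im s|+|\im t|)}$ and $d=1+\big||s|-|t|\big|$. By \eqref{eq:K},
$|S'(z)|\le CW(1+|z|)^{-4}e^{W|\im z|}$. Since $|S|\le1$ on $\R$, vertical
integration gives $|S(z)|\le Ce^{W|\im z|}$. Hence $|\Psi(s^2,t^2)|\le CG$, and its
derivatives in $s$ and $t$ have modulus at most $CWd^{-4}G$.

Now $\partial_c=(2s)^{-1}\partial_s$ and $\partial_b=(2t)^{-1}\partial_t$. We divide
directly when the relevant variable has modulus at least $1$. Otherwise we use the
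maximum principle on its unit disc, at the cost of a factor $Ce^{2W}$. Using also
$(1+|t|)^{-1}\le d(1+|s|)^{-1}$, we obtain
\begin{equation}\label{eq:complex}
|(\partial_c\Psi)(s^2,t^2)|+|(\partial_b\Psi)(s^2,t^2)|
\le Ce^{3W^2}(1+|s|)^{-1}d^{-3}G.
\end{equation}

\paragraph{Step 2: bound the coefficients.}
Suppose that $\phi(c,b)=\sum\lambda(j,v)p_j(c)p_v(b)$ is entire and that
$|\phi(s^2,t^2)|\le\omega(|s|,|t|)G$. We claim that
\begin{equation}\label{eq:cauchy}
|\lambda(j,v)|\le Ce^{2W^2}\omega(\sqrt j,\sqrt v).
\end{equation}
Apply Cauchy's formula to $e^{c+b}\phi$ on $|c|=j$, $|b|=v$. For a zero index, evaluate
that variable at zero. If $s=\sqrt je^{i\vartheta/2}$, then
$\operatorname{Re}s^2=j-2(\im s)^2$. The first variable therefore contributes the factor
\[
\frac{j!\,e^j}{2\pi j^j}\int_{-\pi}^{\pi}e^{-2(\im s)^2+2W|\im s|}\,d\vartheta
\le C\sqrt j\,e^{W^2}\int_{-\pi}^{\pi}e^{-j\sin^2(\vartheta/2)}\,d\vartheta
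\le Ce^{W^2}.
\]
The second variable contributes the same, which proves \eqref{eq:cauchy}.

The coefficients of $\partial_c\Psi$ and $\partial_b\Psi$ are the forward differences
of $\Lambda$ in $j$ and in $v$. By \eqref{eq:complex} and \eqref{eq:cauchy}, each has
modulus at most $Ce^{5W^2}(1+\sqrt j)^{-1}(1+|\sqrt j-\sqrt v|)^{-3}$. Exactly $2i+1$
integers $j$ have $\lfloor\sqrt j\rfloor=i$. Thus, uniformly in $v$,
\begin{equation}\label{eq:sum}
\sum_j|\Lambda(j+1,v)-\Lambda(j,v)|+\sum_j|\Lambda(j,v+1)-\Lambda(j,v)|\le Ce^{5W^2}.
\end{equation}
Applying \eqref{eq:cauchy} to $\Psi$ itself gives $|\Lambda|\le Ce^{2W^2}$. The first
bound in (a) follows.

\paragraph{Step 3: identify the measure.}
By the definition of $\kappa$, the measure $\nu_b$ has an atom $1-\Psi(0,b)$ at zero
and density $-\partial_c\Psi(c,b)$ on $(0,\infty)$. Its mass is $1$ because
$\Psi(c,b)\to0$ as $c\to\infty$.

Let $t=\sqrt b$ and let $\xi$ have density $K$. In the variable $s=\sqrt c$, the density
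of $\nu_b$ has modulus at most $WK(W(s-t))+WK(W(s+t))$. This is the density of
$|t+\xi/W|$. So the continuous part has variation at most $1$, and it contributes at
most $2t\,\E|\xi|/W+\E\xi^2/W^2$ to the integral in (b). The atom equals
$\frac12(1-S(t)^2)\le1-S(t)=\Pr(|\xi|>Wt)$, and it contributes at most $\E\xi^2/W^2$.
This proves (b).

Finally, $\Lambda(\infty,v)=\lim_j\Lambda(j,v)$ exists by \eqref{eq:sum} and is bounded.
We have $\sum_m\kappa(m,v)=1-\Lambda(\infty,v)$. Since $\nu_b$ has mass $1$,
$\sum_v\Lambda(\infty,v)p_v(b)=0$ for all $b$, and hence $\Lambda(\infty,v)=0$. Summation
by parts now gives
\[
\sum_m\big(\kappa(m,v+1)-\kappa(m,v)\big)f(m)
=\sum_j\big(\Lambda(j,v+1)-\Lambda(j,v)\big)\big(f(j+1)-f(j)\big).
\]
The second bound in (a) follows from \eqref{eq:sum}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

\begin{proof}
Lemma~\ref{lem:kernel}(a) and the bound $F_w(U;m)\le\|U\|_1$ make \eqref{eq:estimator}
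absolutely convergent. They also justify the interchanges below.

\paragraph{Step 1: control the fluctuation.}
Treat each synthetic label as part of its example. Adding or deleting an example
changes one coordinate of one $U_r$ or $Z_r$ by one. By Lemmas~\ref{lem:exchange}(b)
and~\ref{lem:kernel}(a), with the normalization $1/n$ held fixed, this changes
$\hat M(w)-\hat M(w')$ by at most
\begin{equation}\label{eq:sensitivity}
2kB^k\|w-w'\|_\infty/n.
\end{equation}
By McDiarmid's inequality, the process $\hat M-\E\hat M$ has sub-Gaussian increments
with parameter $C_kB^k\|w-w'\|_\infty/\sqrt n$. It vanishes at $w=0$. For $\eta\le1$, its
index set has an $\eta$-net of size at most $(2/\eta)^{kn_1}$. Dudley's entropy bound gives
\[
\E\sup_w|\hat M(w)-\E\hat M(w)|\le C_kB^k\sqrt{n_1/n}.
\]

\paragraph{Step 2: control the bias.}
Replace the sizes of the two halves by independent $\Poi(n)$ variables. By
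\eqref{eq:sensitivity} with $w'=0$, this moves $\E\hat M(w)$ by at most $4kB^k/\sqrt n$.
Now $U_r\sim\Poi(a_r)$ and $Z_r\sim\Poi(b_r)$ are independent. By
Lemma~\ref{lem:exchange}(a), the inner sum in \eqref{eq:estimator} has expectation
\[
\sum_m\E F_w(a_r;\Gamma_m)\prod_y\E\kappa(m_y,Z_r(y))
=\int F_w(a_r;c)\prod_y\nu_{b_r(y)}(dc_y).
\]
The product measure has mass $1$, and $|F_w(a_r;c)-F_w(a_r;b_r)|\le\|c-b_r\|_1$. By
Lemma~\ref{lem:kernel}(b), the integral differs from $F_w(a_r;b_r)$ by at most
$2^{k-1}C\sum_y\big(\sqrt{b_r(y)}/W+W^{-2}\big)$. Since $\sum_{r,y}b_r(y)=n$,
Cauchy--Schwarz and Step 1 give
\[
\E\sup_w|\hat M(w)-M(w)|\le
C_k\Big(e^{5kW^2}\sqrt{\frac{n_1}n}+\sqrt{\frac{n_0}{nW^2}}+\frac{n_0}{nW^2}\Big).
\]
After clipping, the error is at most $1$. The last term can then be dropped, because
it is the square of the preceding one.

\paragraph{Step 3: insert the value of $W$.}
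We have $W^2\ge c_k\log(2+n_0/n_1)$, so the second term is at most $C_k\rho$. If $W=1$,
the first term is at most $C_k\sqrt{n_1/N}$. If $W>1$, then $n_0>n_1$ and the first
term equals $(n_0/n_1)^{-1/4}\sqrt{n_0/n}\le C\rho$.
Observation~\ref{obs:transport} now gives the bound on $\E\sup_{\ell,h}|\hat V-V|$.
Finally, $\delta-V(\hat h)\le2\sup_h|\hat V(h)-V(h)|+1/N$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}(ii)}

The shortfall never exceeds $2$. If $n_0\ge n_1$, then $\sqrt{n_1/N}\le C\rho$ and
part (i) suffices. If $n_0<n_1$, then $\sqrt{n_0/N}\le C\rho$ and the next proposition
suffices. Its proof is a leave-one-out argument of the kind used in algorithmic
stability \citep{bousquet}.

\begin{proposition}\label{prop:penalized}
For a regular loss and all $n_0,n_1$, the penalized projection satisfies
\[
\E V(\hat h)\ge\delta-\frac{6c_2n_1}{N+1}-2\sqrt{\frac{kn_0}{N+1}}.
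\]
\end{proposition}

\begin{proof}
Keep $\alpha$ fixed, and let $L_t$ be the minimum of \eqref{eq:penalized} on $t$
independent examples. For any soft labels and any $q\in\Delta$,
\begin{equation}\label{eq:recentre}
N_xD_\ell(h_\pi(x),x)=\sum_{i:x_i=x}\langle\ell(x)-\ell(q),\pi_i\rangle
+N_xD_\ell(h_\pi(x),q).
\end{equation}
To a minimizer $\pi$ associate the function
\[
g(r,x,p)=\langle\ell(x)-\ell(h_\pi(x)),p\rangle+\langle d_r,p-r\rangle/\alpha.
\]

\paragraph{Step 1: add an example.}
Start with the minimizer on $N$ examples, and add $(r,x)$ with soft label $p$. The
average label at $x$ moves by at most $\sqrt2/(N_x+1)$. Apply \eqref{eq:recentre}
before and after the addition with $q=\hat h(x)$, and expand the penalty. This gives
\[
L_{N+1}-L_N\le\min_pg(r,x,p)+\frac{2c_2}{N_x+1}+\frac1\alpha.
\]
Given the first $N$ examples, every admissible $P$ satisfies
$\E_Pg(Q_0,Q_1,e_Y)=\Gain_P(\hat h)$. So the minimum has conditional mean at most
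$V(\hat h)$. By exchangeability, $1/(N_x+1)$ has mean at most $n_1/(N+1)$. Therefore
\begin{equation}\label{eq:add}
\E L_{N+1}-\E L_N\le\E V(\hat h)+\frac{2c_2n_1}{N+1}+\frac1\alpha.
\end{equation}

\paragraph{Step 2: delete an example.}
From now on, $\pi$, $g$, $d_r$ and $N_x$ refer to $N+1$ examples. By the same
calculation, deleting example $i$ changes the objective by at most
$-g(r_i,x_i,\pi_i)+4c_2/N_{x_i}+1/\alpha$. Here the remainder in \eqref{eq:recentre} is
at most $2c_2/(N_{x_i}-1)$ if $N_{x_i}\ge2$, and is zero otherwise. Moreover,
\[
\sum_ig(r_i,x_i,\pi_i)=\sum_xN_xD_\ell(h_\pi(x),x)+\frac1\alpha\sum_r\|d_r\|_2^2
\ge L_{N+1}.
\]
Averaging over $i$ and taking expectations yields
\begin{equation}\label{eq:delete}
\E L_{N+1}-\E L_N\ge\frac{\E L_{N+1}}{N+1}-\frac{4c_2n_1}{N+1}-\frac1\alpha.
\end{equation}

\paragraph{Step 3: compare with the population value.}
Draw the sample, a uniform index $i$ and a label $Y\sim\pi_i$. The unconditional law
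$P$ of $(r_i,x_i,Y)$ extends $\cD$. Its calibration error is
$\epsilon=\sum_r\|\E d_r\|_1/(N+1)$. Fix any $h$ and use \eqref{eq:recentre} with
$q=h(x)$. Jensen's inequality, Cauchy--Schwarz and Lemma~\ref{lem:repair} give
\[
\frac{\E L_{N+1}}{N+1}\ge\Gain_P(h)+\frac{(N+1)\epsilon^2}{2\alpha kn_0}
\ge V(h)-\epsilon+\frac{(N+1)\epsilon^2}{2\alpha kn_0}
\ge V(h)-\frac{\alpha kn_0}{2(N+1)}.
\]
Take the supremum over $h$, combine with \eqref{eq:add} and \eqref{eq:delete}, and
substitute $\alpha$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Fix a regular loss; constants may now depend on it. All our laws use reports
supported on two labels, called $0$ and $1$. We identify such a report with its
probability of label $1$. A learner may output any point of $\Delta$, and we write
$\hat h(x)$ for its label-$1$ coordinate. By \eqref{eq:shortfall},
\begin{equation}\label{eq:square}
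\delta-V(\hat h)\ge c_1\sum_x\cD(Q_1=x)\big(\hat h(x)-h^*(x)\big)^2.
\end{equation}

\subsection{Laws with an Explicit Projection}

Let $\psi(p)=\ell(p,0)-\ell(p,1)$. Since
$D_\ell(p,q)+D_\ell(q,p)=(p-q)(\psi(p)-\psi(q))$, regularity makes $\psi$ continuous and
strictly increasing. It also gives $\partial_pD_\ell(p,x)=\psi(p)-\psi(x)$. Fix
$\tau\in(0,\frac13)$ with
\begin{equation}\label{eq:tau}
\psi(1-\tau)-\psi(\tau)>\max\{\psi(1)-\psi(\tfrac13),\ \psi(\tfrac23)-\psi(0)\}.
\end{equation}

A \emph{block} has three primary reports $x^-\le\tau$, $x^\circ\in[\frac13,\frac23]$ and
$x^+\ge1-\tau$, and distinct reference reports $r_1,\dots,r_J\in[\frac13,\frac12]$. Its
allowed pairs are $(1,x^-)$, $(0,x^+)$, and all $(r_j,x)$ with $x$ in the block.
Different blocks share only the reference reports $0$ and $1$. A block is
\emph{anchored} if $x^-$ and $x^+$ have positive probability and
\[
\cD(Q_0=1\mid Q_1=x^-)\ge1-\tau,\qquad \cD(Q_0=0\mid Q_1=x^+)\ge1-\tau.
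\]

\begin{lemma}\label{lem:block}
If $\cD$ is supported on a union of blocks, then every anchored block satisfies
\[
\cD(Q_1=x^\circ)\,h^*(x^\circ)=
\sum_j\min\Big\{\cD(r_j,x^\circ),\ \big(r_j\cD(Q_0=r_j)-\cD(r_j,x^+)\big)_+\Big\}.
\]
\end{lemma}

\begin{proof}
Anchoring forces $h^*(x^-)\ge1-\tau$ and $h^*(x^+)\le\tau$. The derivative of $\Phi$
with respect to the label-$1$ mass at $x$ is $\psi(h^*(x))-\psi(x)$. By
\eqref{eq:tau}, it increases strictly along the list $x^+,x^\circ,x^-$. Within the
reference report $r_j$, an optimal extension must therefore assign the label-$1$ mass
$r_j\cD(Q_0=r_j)$ first to $x^+$, then to $x^\circ$, and last to $x^-$. Otherwise a small
admissible transfer would decrease $\Phi$.
\end{proof}

For $u>0$, $u_j\ge0$, $\beta\in(0,1]$ and $A\ge4/\tau$, we give a block the following
unnormalized masses:
\begin{equation}\label{eq:masses}
\begin{array}{c|ccccc}
\text{pair}&(1,x^-)&(0,x^+)&(r_j,x^+)&(r_j,x^\circ)&(r_j,x^-)\\\hline
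\text{mass}&AJu&AJu&u_j&(1-r_j)\beta u&(1-r_j)(r_j^{-1}-\beta)u
\end{array}
\end{equation}
The last two masses sum to $(1-r_j)u/r_j\le2u$. Hence the block is anchored whenever
$\sum_ju_j\le\tau AJu$. In that case Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:target}
h^*(x^\circ)=\frac{\sum_j(1-r_j)\clip\big((u-u_j)/(\beta u)\big)}{\sum_j(1-r_j)}.
\end{equation}

\subsection{Two Nearly Indistinguishable Priors}

Integration by parts and the Riemann--Lebesgue lemma show that
$\Omega\int_0^\infty K(v)\sin(\Omega v)\,dv\to K(0)>0$ as $\Omega\to\infty$. Fix
$\Omega\ge2$ for which the integral is positive. Then
$K_\pm(v)=K(v)(1\pm\sin\Omega v)$ are probability densities, and $K_-$ gives strictly
more mass to $(-\infty,0)$ than $K_+$ does. Let
\[
\varphi(v)=\clip\big((-2v-\zeta v^2)/\theta\big).
\]
As the positive parameters $\theta$ and $\zeta$ tend to zero, $\varphi$ converges
pointwise to $\mathbf1\{v<0\}$. By dominated convergence, we can fix
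$\theta,\zeta_0,\gamma\in(0,1]$ such that
\begin{equation}\label{eq:gap}
\int\varphi K_--\int\varphi K_+\ge4\gamma\qquad\text{for all }\zeta\in(0,\zeta_0].
\end{equation}

\begin{lemma}\label{lem:tv}
Let $s_0\in\R$ and $W\ge1$. The laws of $\Poi((s_0+v/W)^2)$ under $v\sim K_+$ and
under $v\sim K_-$ have total variation distance at most $Ce^{-W^2/8}$.
\end{lemma}

\begin{proof}
The distance is at most $\sum_j\big|\int K(v)e^{i\Omega v}p_j((s_0+v/W)^2)\,dv\big|$.
For complex $s$, we have $\sum_j|p_j(s^2)|=e^{2(\im s)^2}$. This identity and
\eqref{eq:K} allow us to move each contour to $\im v=y>0$. They bound the resulting sum
by $C\exp(y-\Omega y+2y^2/W^2)$. Take $y=W^2/4$ and use $\Omega\ge2$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}(ii)}

\begin{proof}
It suffices to prove the two terms separately.

\paragraph{Step 1: the term $n_1/N$.}
Let $Q_1$ be uniform on $n_1$ points, and let $Q_0\in\{0,1\}$ have conditional mean
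$\eta(x)$ given $Q_1=x$. Admissibility forces $Y=Q_0$, so $h^*=\eta$. Give the
$\eta(x)$ independent uniform priors. With $N_x$ observations at $x$, the Bayes squared
error for $\eta(x)$ is $1/(6(N_x+2))$. Jensen's inequality and \eqref{eq:square} give
$\mathfrak R_N\ge c_1/(6(N/n_1+2))\ge c\min\{1,n_1/N\}$.

\paragraph{Step 2: construct a prior for the term $\rho$.}
Take $m=\min\{\lfloor n_1/3\rfloor,n_0-2\}$ blocks, each with
$J=\lfloor(n_0-2)/m\rfloor$ reference reports of its own. Then $mJ\ge n_0/6$ and
$J\le\max\{1,5n_0/n_1\}$. In this proof, set $W^2=C'\log(2J)$. Choose the constant $C'$
so that $W\ge1$ and the bound of Lemma~\ref{lem:tv} is at most $\gamma/J$. Put
\[
\zeta=\min\Big\{\zeta_0,\frac1W\sqrt{\frac{mJ}N}\Big\},\qquad
u=\frac1{(\zeta W)^2},\qquad\beta=\theta\zeta .
\]
Then $mJu\ge N$ and $\beta\ge c\min\{1,\rho\}$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. Given the signs, draw
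$v_{ij}\sim K_{\sigma_i}$ independently. Give block $i$ the masses \eqref{eq:masses} with
\[
u_{ij}=u(1+\zeta v_{ij})^2=(\sqrt u+v_{ij}/W)^2,
\]
and normalize to obtain $\cD$. Let $t_i$ be the right side of \eqref{eq:target} for
block $i$. It is a fixed weighted average of the $\varphi(v_{ij})$, so \eqref{eq:gap} gives
\begin{equation}\label{eq:meangap}
\E[t_i\mid\sigma_i=-]-\E[t_i\mid\sigma_i=+]\ge4\gamma.
\end{equation}

Let $\mathcal E_i$ be the event that $\sum_ju_{ij}\le\tau AJu$ and
$\sum_{i',j}u_{i'j}\le AmJu$. Since $\E u_{ij}\le Cu$, Markov's inequality gives
$\Pr(\mathcal E_i^c)\le C/(\tau A)$. On $\mathcal E_i$, block $i$ is anchored and the
total unnormalized mass is at most $4AmJu$. Thus, on this event,
\begin{equation}\label{eq:good}
h^*(x_i^\circ)=t_i,\qquad\cD(Q_1=x_i^\circ)\ge\frac{\beta}{8Am}.
\end{equation}

\paragraph{Step 3: bound what a learner can infer.}
Given the masses, take an infinite independent sample from $\cD$ and an independent
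Poisson variable $N'$ whose mean is the total unnormalized mass. This mean is at least
$2AN$, so Chebyshev's inequality gives $\Pr(N'<N)\le2/A$. Let $\hat h$ be the output of a
learner on the first $N$ examples. Set $\tilde t_i=\hat h(x_i^\circ)$ if $N'\ge N$, and
$\tilde t_i=0$ otherwise.

Given the masses, the pair counts among the first $N'$ examples are independent Poisson
variables with means \eqref{eq:masses}. Given these counts, the order of the examples is
uniform. So $\tilde t_i$ is a randomized function of the counts alone. The sign
$\sigma_i$ affects only the $J$ counts involving $x_i^+$ and a reference report of block
$i$. These are independent given $\sigma_i$. Lemma~\ref{lem:tv} therefore gives
\[
\big|\E[\tilde t_i\mid\sigma_i=-]-\E[\tilde t_i\mid\sigma_i=+]\big|\le\gamma.
\]
With \eqref{eq:meangap}, this implies $\E|\tilde t_i-t_i|\ge3\gamma/2$.

Choose the constant $A$ so that $\Pr(\mathcal E_i^c)+\Pr(N'<N)\le\gamma/2$. Then
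$\E\big[|\hat h(x_i^\circ)-h^*(x_i^\circ)|\mathbf1_{\mathcal E_i}\big]\ge\gamma$. By
Jensen's inequality, \eqref{eq:square} and \eqref{eq:good}, the shortfall averaged over
the prior is at least
\[
c_1\sum_{i=1}^m\frac{\beta\gamma^2}{8Am}\ge c\min\{1,\rho\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

\begin{proof}
Use one block with $J=n_0-2$, $u_j=u$, $A=4/\tau$ and $\beta=\min\{1,\sqrt{J/N}\}$. By
\eqref{eq:target}, $h^*(x^\circ)=0$. The report $x^\circ$ has probability of order
$\beta$, each $r_j$ has probability of order $1/J$, and $x^-$ and $x^+$ have probability
of order $1$. Both anchoring probabilities are at least $1-\tau/2$.

Since $\beta N\ge\sqrt N$, Chernoff bounds give an event of probability at least
$1-Ce^{-c\sqrt N}$ on which the empirical block is anchored and
$1\le N_{x^\circ}\le C\beta N$. Let $T_j$, $H_j$ and $G_j$ be the counts of $r_j$,
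$(r_j,x^+)$ and $(r_j,x^\circ)$. On this event, Lemma~\ref{lem:block} shows that the
empirical projection satisfies
\begin{equation}\label{eq:plugin}
\hat h(x^\circ)\ge\frac{\Sigma}{C\beta N},\qquad
\Sigma=\sum_j\min\{G_j,(r_jT_j-H_j)_+\}.
\end{equation}

We show that $\E\Sigma\ge c\beta N$. Given $T_j=t\ge1$, the count $H_j$ is binomial with
parameters $t$ and $r_j$. The variable $r_jt-H_j$ has mean zero, variance of order $t$ and
fourth moment $O(t^2)$. By H\"older's inequality, its positive part has mean at least
$c\sqrt t$. By the Paley--Zygmund inequality, it exceeds $z=c'\sqrt t$ with probability
bounded below.

On that event, $t-H_j\ge t/2$. Given also $H_j$, the count $G_j$ is binomial with
parameters $t-H_j$ and $r_j\beta$, so its mean $\mu$ is of order $\beta t$. Conditionally,
Cauchy--Schwarz gives
\[
\E\min\{G_j,z\}\ge\E\frac{zG_j}{G_j+z}\ge\frac{z\mu^2}{\E[G_j(G_j+z)]}
\ge\frac{z\mu}{1+\mu+z}\ge\frac{c\beta t}{1+\beta\sqrt t}.
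\]
Now let $\mu_j=\E T_j$. It is of order $N/J\le\beta^{-2}$, and
$\E T_j^{3/2}\le\mu_j\sqrt{1+\mu_j}$. A second use of Cauchy--Schwarz gives
\[
\E\frac{T_j}{1+\beta\sqrt{T_j}}\ge\frac{\mu_j}{1+\beta\sqrt{1+\mu_j}}\ge\frac{cN}J.
\]
Summing over $j$ proves $\E\Sigma\ge c\beta N$.

Since $\Sigma\le N$, the exceptional event contributes at most $CNe^{-c\sqrt N}$ to
$\E\Sigma$. For $N\ge N_0$, \eqref{eq:plugin} therefore yields $\E\hat h(x^\circ)\ge c$. By
\eqref{eq:square}, the shortfall is at least $c\beta$. The claim follows because
$J\ge n_0/3$.
\end{proof}

\end{document}
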